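# Tight Bounds for the Final Perceptron Hypothesis on Non-Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for the Perceptron algorithm on non-separable data apply to a vote, or a selection, among its intermediate hypotheses. We determine the worst-case error of the hypothesis that the algorithm actually returns. Its expected error exceeds the best hinge loss by at most $O(T^{-1/4})$ after $T$ examples, and the exponent $1/4$ cannot be improved. Our upper and lower bounds also match in the margin and the loss. They differ by a constant factor unless the total loss is exponentially large in the squared inverse margin, and by a logarithmic factor otherwise. The upper bound rests on a mistake bound that holds on every window of rounds. It extends to convex Lipschitz losses, to kernels and to multi-class prediction.

## 1 Introduction

The Perceptron algorithm [Rosenblatt, 1958] starts from $w_1=0$ and reads labeled examples $(x_t,y_t)$ one at a time. It predicts $\mathrm{sgn}(w_t\cdot x_t)$, with $\mathrm{sgn}(0)=+1$, and sets

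$$
w_{t+1}=\begin{cases}w_t+y_tx_t&\text{if the prediction differs from }y_t,\\ w_t&\text{otherwise.}\end{cases}
$$

After $T$ rounds it returns $w_{T+1}$. We assume that the examples are drawn i.i.d. from a distribution $D$, with instances in a separable Hilbert space. We write $R(w)=\Pr_D[\mathrm{sgn}(w\cdot x)\ne y]$.

The number of mistakes can be bounded in terms of the loss of any fixed weight vector [Novikoff, 1962; Freund and Schapire, 1999; Gentile, 2003; Mohri and Rostamizadeh, 2013]. Two parameters govern these bounds.

**Definition 1.** A distribution $D$ is of *type $(\kappa,L)$* if there are $r>0$ and a vector $u$ such that $\|x\|\le r$ almost surely, $r\|u\|\le\kappa$, and $\mathbb E[(1-y\,u\cdot x)_+]\le L$.

In the usual notation, $\kappa=r/\rho$ and $L$ bounds the expected $\rho$-margin hinge loss of a unit vector. The mistake bounds imply that a uniformly chosen intermediate hypothesis has expected error at most

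$$
L+\kappa\sqrt{L/T}+\kappa^2/T. \tag{1}
$$

Other on-line-to-batch conversions give high-probability guarantees [Littlestone, 1989; Cesa-Bianchi et al., 2004]. Mohri and Rostamizadeh [2013] derive their generalization bounds in this way. None of these guarantees applies to $w_{T+1}$.

This paper analyzes $w_{T+1}$ itself. Our subject is the non-separable regime $LT\ge\kappa^2$, where the total loss allowed exceeds Novikoff's bound. For $L\le1/2$, $\kappa$ above an absolute constant, and $\kappa^2\le LT\le e^{\kappa^2}$, we prove that

$$
\sup_{D\text{ of type }(\kappa,L)}\mathbb E[R(w_{T+1})]-L
=\Theta\left(\min\left\{1,\ \frac{\kappa L^{3/4}}{T^{1/4}}+\kappa^2\sqrt{\frac LT}\right\}\right). \tag{2}
$$

For larger $T$, the upper bound still holds and is tight up to a factor $O(\sqrt{\log(LT)}/\kappa)$. The rate in (2) is that of (1) with $T$ replaced by $\sqrt{T/L}$. Thus the final hypothesis approaches the same benchmark as the converted ones, with the same leading constant 1, but in the worst case it needs quadratically more examples. We know of no earlier upper or lower bound of this kind for non-separable data.

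## 2 Mistake bounds on windows

Rescaling the instances does not change the predictions, so we take $r=1$ and $\|u\|\le\kappa$. In this section $w_1$ may be any fixed vector.

Let $\chi_t\in\{0,1\}$ indicate a mistake at round $t$, and put

$$
M_t=\sum_{s\le t}\chi_s,\qquad z_t=w_{t+1}-w_t,\qquad \ell_t=(1-y_t\,u\cdot x_t)_+ .
$$

The update rule gives

$$
\|z_t\|\le\chi_t,\qquad w_t\cdot z_t\le0,\qquad \chi_t\le\ell_t+u\cdot z_t. \tag{3}
$$

For a window of rounds $J=\{a,\dots,b-1\}$, let $N(J)$ be the expected number of mistakes in $J$. Two classical consequences of (3) are

$$
\|w_{t+1}\|^2\le\|w_1\|^2+M_t,\qquad N(J)\le L|J|+\kappa\,\mathbb E\|w_b-w_a\|. \tag{4}
$$

For $w_1=0$ they give $\mathbb E M_T\le LT+\kappa\sqrt{\mathbb E M_T}$. This implies (1) and

$$
\sqrt{\mathbb E M_T}\le\kappa+\sqrt{LT}. \tag{5}
$$

We will show that a bound of the same form holds on every window, however late. This is false for arbitrary sequences: a prefix can make $\|w_t\|$ large, after which a single repeated example causes $\lfloor\|w_t\|\rfloor$ mistakes.

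For i.i.d. data, the Perceptron is a stochastic subgradient method for the convex Lipschitz function $F(v)=\mathbb E[(-y\,v\cdot x)_+]$. Indeed, $w_t\cdot z_t=-(-y_tw_t\cdot x_t)_+$ and $-v\cdot z_t\le(-y_tv\cdot x_t)_+$. Hence, if $\mathbb E_t$ denotes expectation given the rounds before $t$,

$$
\mathbb E_t[z_t]\cdot(w_t-v)\le F(v)-F(w_t)\qquad\text{for all }v. \tag{6}
$$

Last-iterate theorems for such methods [Shamir and Zhang, 2013; Cesari and Colomboni, 2026] bound $F(w_{T+1})$. This does not control the classification error, since $F$ is minimized at $0$. We use $F$ instead to bound how fast the weight vector moves.

Let $Pv=\operatorname{argmin}_a\{F(a)+\frac12\|a-v\|^2\}$ be the proximal map. Beretta et al. [2026] compare stochastic subgradient iterates with orbits of $P$ over geometrically growing windows, and we use the same device. Here the comparison error is the number of mistakes itself, which leads to a self-bounding inequality. Part (b) of the next lemma is a discrete form of the classical regularizing estimate for convex gradient flows [Brezis, 1973; Ambrosio et al., 2005].

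**Lemma 1.** *Let $\tau\ge1$ be an integer.*

*(a) If $v$ is square integrable and determined by the rounds before $t$, then*

$$
\mathbb E\|w_{t+\tau}-P^\tau v\|^2\le\mathbb E\|w_t-v\|^2+N(\{t,\dots,t+\tau-1\}).
$$

*(b) Let $\xi\in\partial F(a)$. Then $\|P^\tau a-a\|\le\tau\|\xi\|$. Moreover, for any $v$, the last step $p=P^{\tau-1}v-P^\tau v$ belongs to $\partial F(P^\tau v)$ and satisfies*

$$
\|p\|^2\le\|\xi\|^2+\|v-a\|^2/\tau^2.
$$

*Proof.* The optimality condition $v-Pv\in\partial F(Pv)$ implies, for all $a$,

$$
\|Pv-a\|^2\le\|v-a\|^2-\|v-Pv\|^2+2\big(F(a)-F(Pv)\big). \tag{7}
$$

By (3) and (6), and then (7) with $a=w_t$,

$$
\begin{aligned}
\mathbb E_t\|w_{t+1}-Pv\|^2&\le\|w_t-Pv\|^2+2\big(F(Pv)-F(w_t)\big)+\mathbb E_t\chi_t\\
&\le\|w_t-v\|^2+\mathbb E_t\chi_t .
\end{aligned}
$$

Iterating proves (a).

For (b), monotonicity of $\partial F$ gives $(\xi-(a-Pa))\cdot(a-Pa)\ge0$, so $\|a-Pa\|\le\|\xi\|$. Each step of an orbit is a subgradient at its endpoint. Step lengths along an orbit are therefore non-increasing, and the first claim follows.

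Now put $v_i=P^iv$ and $p_i=v_{i-1}-v_i$. For $i\le\tau$ we have $F(v_{i-1})-F(v_i)\ge\|p_i\|^2\ge\|p\|^2$. Thus $F(v_i)\ge F(v_\tau)+(\tau-i)\|p\|^2$. Summing (7) along the orbit and using $\sum_{i=1}^\tau(1+2(\tau-i))=\tau^2$ gives

$$
\|v_\tau-a\|^2+\tau^2\|p\|^2\le\|v-a\|^2+2\tau\big(F(a)-F(v_\tau)\big).
$$

The last term is at most $2\tau\,\xi\cdot(a-v_\tau)\le\tau^2\|\xi\|^2+\|v_\tau-a\|^2$, which completes the proof. ∎

**Theorem 1.** *Let $D$ be of type $(\kappa,L)$, with $r=1$, and start the Perceptron at $w_1=w$. Let $1\le W\le t$ and $L'=L+12\kappa\|w\|/t$. Then the window $J=\{t-W+1,\dots,t\}$ satisfies*

$$
N(J)\le L'W+5\kappa\sqrt{L'W}+25\kappa^2 .
$$

*In particular, for $w=0$ the bound does not depend on the position of the window.*

*Proof.* Put $\tau_k=2^kW$ and $t_k=\max\{1,\ t+1-(2^k-1)W\}$. Let $k^*$ be the least index with $t_{k^*+1}=1$. The blocks $J_k=\{t_{k+1},\dots,t_k-1\}$, for $0\le k\le k^*$, partition the first $t$ rounds, and $J_0=J$. We have $|J_k|=\tau_k$ for $k<k^*$, while $|J_{k^*}|\le\tau_{k^*}$ and $t<2\tau_{k^*}$. Define

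$$
B=\max_{k\le k^*}\frac{N(J_k)}{\tau_k},\qquad \omega=\frac{\|w\|}{\tau_{k^*}}\le\frac{2\|w\|}{t}.
$$

We first find, near each $w_{t_k}$, a point $a_k$ with a small subgradient $\xi_k$. Since $0$ minimizes $F$, we can take $a_{k^*}=\xi_{k^*}=0$. For $k<k^*$, let $a_k=P^{\tau_k}w_{t_{k+1}}$, and let $\xi_k$ be the last step of this orbit. Write $d_k^2=\mathbb E\|w_{t_k}-a_k\|^2$. Lemma 1(a) and (4) give

$$
d_k^2\le B\tau_k\quad(k<k^*),\qquad d_{k^*}^2\le B\tau_{k^*}+\omega^2\tau_{k^*}^2 .
$$

Lemma 1(b), with $a=a_{k+1}$, gives $\mathbb E\|\xi_k\|^2\le\mathbb E\|\xi_{k+1}\|^2+d_{k+1}^2/\tau_k^2$. Summing the geometric series,

$$
\mathbb E\|\xi_k\|^2\le 4B/\tau_k+4\omega^2 .
$$

Next we bound the displacement over block $k<k^*$, by passing from $w_{t_{k+1}}$ to $a_{k+1}$, then to $P^{\tau_k}a_{k+1}$, then to $w_{t_k}$. Both parts of Lemma 1 yield

$$
\begin{aligned}
\mathbb E\|w_{t_k}-w_{t_{k+1}}\|&\le d_{k+1}+\tau_k\,\mathbb E\|\xi_{k+1}\|+\sqrt{d_{k+1}^2+B\tau_k}\\
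&\le(\sqrt2+\sqrt2+\sqrt3)\sqrt{B\tau_k}+6\omega\tau_k\\
&\le5\sqrt{B\tau_k}+6\omega\tau_k .
\end{aligned}
$$

The last bound also holds for $k=k^*$, where the expected displacement is at most $d_{k^*}+\|w\|$.

Insert this in (4), divide by $\tau_k\ge W$, and maximize over $k$. We obtain $B\le L'+b\sqrt B$ with $b=5\kappa/\sqrt W$. Hence $\sqrt B\le\sqrt{L'}+b$, and so $B\le L'+b\sqrt{L'}+b^2$. The theorem follows from $N(J)\le BW$. ∎

## 3 Generalization bounds

From now on the algorithm starts at $0$. Theorem 1 controls the error averaged over a window, and we must pass from a window to a single round.

Deleting a correctly classified example does not change the output of the Perceptron. This property underlies the optimal bounds of Bousquet et al. [2020] and Hanneke and Kontorovich [2021], which concern separable samples processed repeatedly until no mistake remains. We use it to show that the law $Q_s$ of $w_s$ changes slowly with $s$.

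Note that $1-\kappa\le\ell_t\le1+\kappa$. In particular, $L\le1/2$ forces $\kappa\ge1/2$.

**Lemma 2.** *Let $D$ be of type $(\kappa,L)$ with $L\le1/2$. For $s\ge64\kappa^2$, the total variation distance satisfies*

$$
\mathrm{TV}(Q_s,Q_{s+1})\le108\,\frac{\kappa+\sqrt{Ls}}{s}.
$$

*Proof.* Fix $t\le s$, and condition on the first $s$ examples other than the $t$th. Round $t$ is correct with probability $1-R(w_t)$. In that case the final vector and the number of mistakes are those of the run on the other $s-1$ examples, which are i.i.d. Thus, for bounded measurable $\varphi$,

$$
\mathbb E[(1-\chi_t)\,\varphi(w_{s+1},M_s)]=\mathbb E[(1-R(w_t))\,\varphi(w_s,M_{s-1})].
$$

For a measurable set $A$, take $\varphi(w,j)=1_A(w)/(s-j)$ for $j<s$ and $\varphi(w,s)=0$. Summing over $t$ gives

$$
Q_{s+1}(A)\ge\mathbb E[Z\,1_A(w_s)],\qquad Z=\frac{s-\Lambda_s}{s-M_{s-1}}\ge0,\qquad\Lambda_s=\sum_{t\le s}R(w_t).
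$$

Consequently,

$$
\mathrm{TV}(Q_s,Q_{s+1})\le\mathbb E(1-Z)_+\le\frac4s\,\mathbb E|\Lambda_s-M_{s-1}|+\Pr[M_{s-1}>3s/4].
$$

The martingale $\Lambda_t-M_t$ has variance at most $\mathbb E M_t$. By (5), the first term is at most $4(1+\kappa+\sqrt{Ls})/s$.

For the second term, (3) and (4) give

$$
M_s\le\sum_{t\le s}\ell_t+\kappa\sqrt s\le\sum_{t\le s}\ell_t+s/8 .
$$

So $M_{s-1}>3s/4$ requires $\sum_{t\le s}\ell_t$ to exceed its mean by $s/8$. The $\ell_t$ are independent, with variance at most $(1+\kappa)/2$. By Chebyshev's inequality, this event has probability at most $32(1+\kappa)/s$. The lemma follows from $1+\kappa\le3\kappa$. ∎

Using Lemma 2 directly to compare the errors at two rounds would lose too much. We use it instead to express the error at round $T+1$ exactly as a mixture of averages over long windows.

**Theorem 2.** *There is an absolute constant $C$ such that, for every distribution of type $(\kappa,L)$ with $L\le1/2$ and every $T\ge1$,*

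$$
\mathbb E[R(w_{T+1})]\le L+C\left(\frac{\kappa L^{3/4}}{T^{1/4}}+\kappa^2\sqrt{\frac LT}+\frac{\kappa^3}{T}\right). \tag{8}
$$

*When $LT\ge\kappa^2$, the last term in parentheses is at most the middle one.*

*Proof.* If $T<256\kappa^2$, then $\kappa^3/T>1/512$ and there is nothing to prove. Assume $T\ge256\kappa^2\ge64$, and set

$$
n=\frac{T}{\kappa+\sqrt{LT}}\le2T .
$$

Let $I$ be the set of integers in $[T/4,T/2]$, so that $|I|\ge T/5$. Let $\nu=\sum_{s\in I}Q_s$, and let $f_s=dQ_s/d\nu\in[0,1]$. Write $e_w(j)$ for the probability of a mistake at round $j$ of a run started at $w$.

By the Markov property, $\mathbb E[R(w_{T+1})]=\int e_w(T+2-s)\,dQ_s(w)$ for each $s\in I$. Summing over $s$,

$$
|I|\,\mathbb E[R(w_{T+1})]=\int\!\!\int_0^1\sum_{s\in I:\ f_s(w)>\eta}e_w(T+2-s)\;d\eta\,d\nu(w). \tag{9}
$$

Fix $(w,\eta)$. Suppose that the set $\{s\in I:f_s(w)>\eta\}$ has $W(w,\eta)$ elements and consists of $V(w,\eta)$ maximal intervals. Each interval corresponds to a window of the run started at $w$, ending at a round $t\ge T/2$. Put $L_w=L+24\kappa\|w\|/T$. By Theorem 1 and the Cauchy–Schwarz inequality, the sum in (9) is at most

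$$
L_wW+5\kappa\sqrt{L_wWV}+25\kappa^2V. \tag{10}
$$

By (4) and (5), $\mathbb E\|w_s\|\le T/n$ for $s\in I$. Hence

$$
\iint L_wW\,d\eta\,d\nu=\sum_{s\in I}\mathbb E L_{w_s}\le|I|\,\bar L,\qquad\text{where }\bar L=L+\frac{24\kappa}{n}.
$$

A maximal interval begins either at the first element of $I$, or at an index $s+1$ with $f_s(w)\le\eta<f_{s+1}(w)$. Lemma 2 therefore gives

$$
\iint V\,d\eta\,d\nu=1+\sum_{s,\,s+1\in I}\mathrm{TV}(Q_s,Q_{s+1})\le1+\frac{432|I|}{n}\le\frac{442|I|}{n}.
$$

Integrating (10) and applying the Cauchy–Schwarz inequality again,

$$
\mathbb E[R(w_{T+1})]\le\bar L+5\kappa\sqrt{\frac{442\bar L}{n}}+\frac{25\cdot442\,\kappa^2}{n}\le L+O\left(\kappa\sqrt{\frac Ln}+\frac{\kappa^2}{n}\right).
$$

Substituting $1/n=\sqrt{L/T}+\kappa/T$ and using $\kappa\ge1/2$ yields (8). ∎

The theorem covers all the admissible losses of Mohri and Rostamizadeh [2013], by the standard observation that a convex loss lies above its tangent at $0$.

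**Corollary 1.** *Let $\phi\colon\mathbb R\to\mathbb R_+$ be convex and $\gamma$-Lipschitz, with $\phi(0)>0$. Suppose that $\|x\|\le r$ almost surely and that $\|v\|\le1$. If $L=\mathbb E[\phi(y\,v\cdot x)]/\phi(0)\le1/2$, then (8) holds with $\kappa=\gamma r/\phi(0)$.*

*Proof.* Take $g\in\partial\phi(0)$, so that $|g|\le\gamma$ and $\phi(t)\ge(\phi(0)+gt)_+$. The vector $u=-gv/\phi(0)$ shows that $D$ is of type $(\kappa,L)$. ∎

Similarly, $(1-t/\rho)_+^2\ge(1-2t/\rho)_+$. So (8) holds for the $\rho$-margin squared hinge loss, with $\kappa=2r/\rho$.

## 4 Lower bounds

We now show that both of the terms in (2) are necessary, already in a fixed dimension.

**Theorem 3.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<L\le1/2$ and $T\ge\kappa^2/L$. Then some distribution of type $(\kappa,L)$, supported on at most nine labeled points of $\mathbb R^7$, satisfies*

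$$
\mathbb E[R(w_{T+1})]\ge L+c\min\left\{1,\ \zeta\,\frac{\kappa L^{3/4}}{T^{1/4}}+\kappa^2\sqrt{\frac LT}\right\},
\qquad \zeta=\min\left\{1,\frac{\kappa}{\sqrt{\log(LT)}}\right\}.
$$

The idea is that a point which is always misclassified acts as a clock. Counting its updates locates round $T$ to within about $\sqrt{T/L}$ rounds. The clock sets off a burst of additional mistakes around that time. Every unit of hinge loss in the construction must also be matched by a unit of error, since any slack would outweigh the burst.

### 4.1 Construction

Set

$$
K=\lfloor\kappa/5\rfloor,\quad q=\frac L{48},\quad m=qT,\quad h=\frac{T}{\sqrt m},\quad \lambda=\left\lceil\frac{2\log_2m}{K^2}\right\rceil^{-1},\quad S=\lambda\sqrt m .
$$

Then $m\ge K^2/2$ and $qh=\sqrt m$. By choosing $\kappa_0$ large, we may assume that $K$, $m$ and $h$ exceed any given constant, and that $\kappa\le6K$.

For an integer $k\in[1,T]$, to be chosen later, put

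$$
\delta=\frac1{2T},\qquad \beta=-\frac{1-\delta(k-\frac12)}2\in\left[-\frac12,0\right].
$$

We define two distributions. The first, $D_1$, uses the parameter $\varepsilon=1$. The second, $D_2$, is defined only when $S\ge10K^2$, and uses $\varepsilon=K/\sqrt{6S}\le1/2$. The table lists the signed vectors $yx$. The masses of pairs are given per point.

| Point | $yx$ | $y$ | Mass in $D_1$ | Mass in $D_2$ | Hinge loss |
|---|---|---|---|---|---|
| start | $-e_1+2e_2+\frac12e_6$ | $-1$ | remainder | remainder | $0$ |
| filler | $0$ | $-1$ | $L-q$ | $L-(2+\lambda)q$ | $1$ |
| clock | $\delta e_1$ | $+1$ | $q$ | $q$ | $1$ |
| trigger | $-e_1+\beta e_2+2e_3+e_4$ | $+1$ | $1/8$ | $1/8$ | $0$ |
| burst pair | $\pm2e_4+(\varepsilon e_5+(1-\varepsilon)e_7)/K$ | $+1$ | $1/16$ | $3q$ | $0$ |
| refill pair | $\pm e_6+e_7/K$ | $+1$ | $0$ | $3q$ | $0$ |
| drain | $-\lambda e_7/K$ | $+1$ | $0$ | $q$ | $1+\lambda$ |

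The last column refers to $u=\frac12e_2+e_3+Ke_5+Ke_7$, whose expected hinge loss is exactly $L$. All points have norm at most $5/2$, and $\|u\|\le2K$. Both distributions are therefore of type $(\kappa,L)$. The start point has mass at least $1/4$.

Write $w^{(i)}$ for the $i$th coordinate of the current vector. Let $X=Kw^{(7)}$, and let $U$ be the number of mistakes made so far on the burst pair. The run *starts* at the first draw of the start point. Each later draw of the clock is a *tick*. The run *fires* at the first draw of the trigger after the $k$th tick. A pair is *active* if exactly one of its points is misclassified.

**Lemma 3.** *The following statements hold through round $T+1$.*

1. *The filler is always misclassified, and so is the clock after the start.*
2. *The start point causes an update only at the start, and the trigger only at firing.*
3. *The drain is misclassified exactly when $X>0$. We always have $0<X+1\le5K^2$, and $X\ge0$ up to firing.*
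4. *The refill pair is active exactly when the run has started and $X<K^2/2$. The burst pair is active exactly when the run has fired and $\varepsilon^2U+(1-\varepsilon)X<2K^2$. A pair that is not active is classified correctly.*

*Proof.* We argue by induction on the round. A point labeled $+1$ is misclassified exactly when its margin $w\cdot yx$ is negative. So $w=0$ until the start, and the start is a mistake.

After the start, $w^{(1)}<0$, $w^{(2)}\ge3/2$ and $w^{(6)}=\pm1/2$. The clock thus has negative margin, and the start point has positive margin.

After $j$ ticks and before firing, the trigger has margin $1-\delta j+2\beta=\delta(k-\frac12-j)$. This is negative exactly when $j\ge k$. After firing, $w^{(2)}=2+\beta$, $w^{(3)}=2$ and $w^{(4)}=\pm1$. The margin of the trigger is then at least $\beta(2+\beta)+4-1>0$.

The drain has margin $-\lambda X/K^2$. Mistakes on the drain, the refill pair and the burst pair change $X$ by $-\lambda$, $1$ and $1-\varepsilon$, respectively. Hence $X>-\lambda\ge-1$. Since $1/\lambda$ is an integer, $X$ is a non-negative multiple of $\lambda$ up to firing. During that period $w^{(4)}=w^{(5)}=0$, so both burst points are classified correctly.

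After the start, the refill margins are $\pm\frac12+X/K^2$. After firing, the burst margins are $\pm2+(\varepsilon^2U+(1-\varepsilon)X)/K^2$. In each pair the larger margin is positive. An update on the other point flips the sign of $w^{(6)}$ or $w^{(4)}$, respectively. This proves statement 4.

Finally, $X=0$ under $D_1$. Under $D_2$, $X$ increases by at most $1$ at a time, and only when $X<4K^2$. ∎

**Lemma 4.** *For each integer $W$ with $24\le W\le h$, there is a choice of $k$ for which the run fires during rounds $T-W+1,\dots,T$ with probability at least $W/(24h)$.*

*Proof.* The firing time is a sum $G+Y_k$ of independent variables. Here $G$ is the sum of the waiting times for the start point and for the trigger, and $Y_k$ is the time of the $k$th success in Bernoulli$(q)$ trials. Since $\mathbb EG\le12$, we have $\Pr[G\le24]\ge1/2$.

Let $\mathcal K\subseteq[1,T]$ be the set of integers within $4\sqrt m$ of $m$, so that $|\mathcal K|\le9\sqrt m$. For $T-2h\le j\le T$, the variable $1+\mathrm{Bin}(j-1,q)$ has mean within $2\sqrt m$ of $m$ and variance at most $m$. By Chebyshev's inequality,

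$$
\sum_{k\in\mathcal K}\Pr[Y_k=j]=q\,\Pr[1+\mathrm{Bin}(j-1,q)\in\mathcal K]\ge\frac{3q}4 .
$$

The average over $k\in\mathcal K$ of $\Pr[T-W<G+Y_k\le T]$ is therefore at least

$$
\frac12\cdot\frac{3qW/4}{9\sqrt m}=\frac W{24h}. \qquad\blacksquare
$$

### 4.2 A short burst

**Lemma 5.** *For some $k$, the distribution $D_1$ satisfies $\mathbb E[R(w_{T+1})]\ge L+c_1\min\{1,K^2/h\}$, where $c_1>0$ is an absolute constant.*

*Proof.* Apply Lemma 4 with $W=\lfloor\min\{h,K^2\}\rfloor$. If the run fires in the last $W$ rounds, then $U\le K^2$ after round $T$. The burst pair is then active and contributes $1/16$ to the error.

The filler and the clock contribute $L$, except that $q$ is lost if the run has not started. The expected loss is at most $q(3/4)^T\le\sqrt T(3/4)^T/h\le1/h$. Thus

$$
\mathbb E[R(w_{T+1})]\ge L+\frac{W/384-1}{h},
$$

which proves the lemma since $W$ is large. ∎

### 4.3 A sustained burst

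Under $D_2$, the drain lowers $X$ at rate about $\lambda q$, and the refill pair restores one unit per mistake. Together they cause errors at rate about $(1+\lambda)q$, which is their hinge loss. After firing, the burst pair takes over the refilling. It restores only $1-\varepsilon$ per mistake, so the error rises by order $\lambda q\varepsilon$. This lasts for order $K^2/\varepsilon^2$ mistakes, which is order $h$ rounds by the choice of $\varepsilon$.

**Lemma 6.** *If $S\ge10K^2$, then for some $k$ the distribution $D_2$ satisfies*

$$
\mathbb E[R(w_{T+1})]\ge L+\frac{K\sqrt S}{250\,h}-\frac{C_2K^2}{h},
$$

*where $C_2$ is an absolute constant.*

*Proof.* Choose $k$ by Lemma 4 with $W=\lfloor h\rfloor$. Define

$$
\psi=1_{\{\text{fired}\}}\left(1-\frac U{6S}\right)_+,\qquad
\Phi=(X+1)\left(1+\frac{\varepsilon\psi}2\right)-2K^2\,1_{\{\text{fired}\}} .
$$

Both are functions of $w$, since $w^{(3)}$ records firing and $w^{(5)}=\varepsilon U/K$. By Lemma 3, $\Phi\in[-2K^2,7K^2]$. The updates change $\Phi$ as follows.

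- Firing changes it by at most $5K^2\varepsilon/2-2K^2\le0$.
- A drain mistake changes it by $-\lambda(1+\varepsilon\psi/2)$.
- A refill mistake changes it by $1+\varepsilon\psi/2$.
- A burst mistake does not increase $\psi$, so it changes $\Phi$ by at most $(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$.

No other update changes $\Phi$.

Let $\alpha_d$, $\alpha_r$ and $\alpha_b$ be the contributions to $R(w_{T+1})$ of the drain, the refill pair and the burst pair. Below, $X$, $U$ and $\psi$ are evaluated at $w_{T+1}$ unless stated otherwise.

If $\psi>0$ and the refill pair is active, then $\varepsilon^2U+(1-\varepsilon)X<K^2+K^2/2$, so the burst pair is active too. The two pairs have equal masses, and hence $\alpha_r\psi\le\alpha_b$. It follows that the drift $\Delta=\mathbb E_{T+1}[\Phi(w_{T+2})]-\Phi(w_{T+1})$ satisfies

$$
\Delta\le\alpha_r+\alpha_b-\lambda\alpha_d(1+\varepsilon\psi/2).
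$$

Since $\alpha_d=q\,1_{\{X>0\}}$, this gives

$$
\alpha_d+\alpha_r+\alpha_b\ge(1+\lambda)q+\tfrac12\lambda q\varepsilon\psi-3q\,1_{\{X\le0\}}+\Delta .
$$

The filler contributes $L-(2+\lambda)q$ to the error. The clock contributes at least $q\,1_{\{X>0\}}$, because $X>0$ implies that the run has started. Therefore

$$
\mathbb E[R(w_{T+1})]\ge L+\tfrac12\lambda q\varepsilon\,\mathbb E\psi-4q\Pr[X\le0]+\mathbb E\Delta . \tag{11}
$$

We estimate the last three terms in turn.

*The gain.* Let $\mathcal E$ be the event that the run fires in the last $W$ rounds. By Lemma 4, $\Pr[\mathcal E]\ge1/25$. Let $H$ be the number of draws of the drain after firing and up to round $T$. Then $\mathbb E[H\mid\mathcal E]\le qh=\sqrt m$.

The value of $X$ at firing is non-negative, so $(1-\varepsilon)U-\lambda H\le X\le5K^2$. Thus $\mathbb E[U\mid\mathcal E]\le10K^2+2S\le3S$, and $\mathbb E[\psi\mid\mathcal E]\ge1/2$. Using $\lambda q=S/h$,

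$$
\tfrac12\lambda q\varepsilon\,\mathbb E\psi\ge\frac{S}{100\,h}\cdot\frac{K}{\sqrt{6S}}\ge\frac{K\sqrt S}{250\,h}.
$$

*The probability that $X\le0$.* Let $X_t=Kw_t^{(7)}$ and $V_t=2^{-X_t/\lambda}$, and consider a round after the start. A drain mistake doubles $V_t$ and has probability at most $q$. No other update increases $V_t$.

If $X_t<K^2/2$, a refill mistake has probability $3q$ and at least halves $V_t$. If $X_t\ge K^2/2$, then $V_t\le1/m$ by the choice of $\lambda$. In both cases,

$$
\mathbb E_tV_{t+1}\le\left(1-\frac q2\right)V_t+\frac{3q}{2m}.
$$

Just after the start, $V_t=1$. Distinguishing whether the run starts by round $T/2$, and applying Markov's inequality, we get

$$
\Pr[X\le0]\le(3/4)^{\lfloor T/2\rfloor}+e^{-m/4}+3/m=O(1/m).
$$

Hence $4q\Pr[X\le0]=O(1/T)=O(1/h)$.

*The drift.* We have $T\ge m\ge S^2\ge100K^4\ge64\kappa^2$, so Lemma 2 applies at $s=T+1$. It is unaffected by the scale of the instances. Since $\kappa\le\sqrt{LT}$,

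$$
|\mathbb E\Delta|\le9K^2\,\mathrm{TV}(Q_{T+1},Q_{T+2})=O\big(K^2\sqrt{L/T}\big)=O(K^2/h).
$$

Substituting the three estimates in (11) proves the lemma. ∎

*Proof of Theorem 3.* Let $A=\max\{10,(500C_2)^2\}$. If $S\ge AK^2$, Lemma 6 gives an excess over $L$ of at least

$$
\frac{K\sqrt S}{500h}\ge\frac{K\sqrt S+K^2}{1000h}.
$$

If $S<AK^2$, then $K\sqrt S+K^2\le(1+\sqrt A)K^2$, and we use Lemma 5. In both cases the excess is at least a constant times $\min\{1,(K\sqrt S+K^2)/h\}$. Finally,

$$
\frac{K\sqrt S}{h}=\sqrt\lambda\,\frac{K(L/48)^{3/4}}{T^{1/4}},\qquad\frac{K^2}{h}=K^2\sqrt{\frac L{48T}},
$$

where $K\ge\kappa/6$ and $\sqrt\lambda$ is at least a constant times $\zeta$. ∎

### 4.4 Discussion

Theorems 2 and 3 together prove (2), and they measure what an on-line-to-batch conversion is worth. Suppose that the target is an expected error of at most $L+\epsilon$, for small $\epsilon\le L$. By (1), a random intermediate hypothesis achieves it with $O(\kappa^2L/\epsilon^2)$ examples. For large $\kappa$ and $\log(L/\epsilon)=O(\kappa^2)$, the sample size beyond which the final hypothesis is guaranteed to achieve it is

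$$
\Theta(\kappa^4L^3/\epsilon^4).
$$

Even for the target $2L$, the requirement rises from order $\kappa^2/L$ to order $\kappa^4/L$.

Theorem 2 has no analogue at arbitrarily high confidence. Take the single instance $x=1$, labeled $-1$ with probability $p$. The Perceptron then predicts the last label it has seen. For every $T\ge1$, its final error is $1-p$ with probability $p$, although $u=1$ has hinge loss $2p$.

As usual for a worst-case bound, the distribution in Theorem 3 depends on $T$. We do not determine the exact logarithmic factor when $LT>e^{\kappa^2}$. We also leave open whether the rate improves when the benchmark is a loss other than the hinge loss.

## 5 Kernel and multi-class Perceptron algorithms

The proofs of Sections 2 and 3 do not depend on the dimension. They apply to the kernel Perceptron [Aizerman et al., 1964] for any bounded measurable positive definite kernel with a separable feature space. In that case $r^2$ bounds the diagonal of the kernel, and $\|u\|$ is the norm in its reproducing kernel Hilbert space.

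They also apply to the multi-class and structured Perceptron [Collins, 2002]. Let $\Psi$ be a joint feature map over a finite label set, with $\|\Psi(x,y)-\Psi(x,y')\|\le1$. The algorithm predicts a label $\hat y_t$ maximizing $w_t\cdot\Psi(x_t,\cdot)$, with a fixed rule for ties, and adds $z_t=\Psi(x_t,y_t)-\Psi(x_t,\hat y_t)$. Define

$$
\ell_t=\max_{y'\ne y_t}\big(1-u\cdot(\Psi(x_t,y_t)-\Psi(x_t,y'))\big)_+,\qquad
F(v)=\mathbb E\Big[\max_{y'}\,v\cdot(\Psi(x,y')-\Psi(x,y))\Big].
$$

Then (3) and (6) hold, $F$ is convex, Lipschitz and minimized at $0$, and $1-\kappa\le\ell_t\le1+\kappa$. Apart from the update being a fixed function of $w_t$ and the current example, these are the only properties used in Theorems 1 and 2. Hence the final multi-class hypothesis satisfies (8) whenever $\|u\|\le\kappa$ and $\mathbb E\ell_t\le L\le1/2$, with no dependence on the number of labels.
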